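# Verifiability of cf2 and stage2 by Iterated Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verification classes of Baumann, Linsbichler and Woltran describe an argumentation framework by its conflict-free sets and their immediate neighborhoods. They suffice for every rational semantics, but not for cf2. We ask what can be verified, on finite frameworks, if neighborhoods may be iterated. The resulting classes have two parameters: how deeply neighborhoods are nested, and how far neighbors are counted. We prove that cf2 and stage2 are verifiable by such a class if and only if both parameters are unbounded. In particular, iterating range and anti-range is never enough. The positive half holds for the SCC-recursive version of every rational, conflict-free semantics that always has an extension. It rests on a structural result: a conflict-free union of cells of an equitable partition is a cf2 extension exactly if its image in the quotient is one. We also determine, for thirteen semantics, which parameters allow a set to be verified from its own iterated neighborhoods, given the arguments and the self-attackers.

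## Introduction

An argumentation framework (AF) in the sense of Dung (1995) is a directed graph of arguments and attacks, and a semantics selects acceptable sets of arguments from it. Baumann, Linsbichler and Woltran (2016) compare semantics by how much of the graph they use (see also Baumann 2020). Their *verification classes* list each conflict-free set together with Boolean combinations of its range and anti-range. The most informative class determines the extensions of every *rational* semantics, that is, every semantics that ignores attacks between distinct self-attacking arguments.

The cf2 semantics (Baroni, Giacomin and Guida 2005) is not rational, since such attacks may hold a strongly connected component (SCC) together. Baumann, Linsbichler and Woltran leave it as future work to extend their classes to this case. Kernels are of no help here, because two AFs are strongly equivalent under cf2 only if they are equal (Gaggl and Woltran 2013).

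We study the following question: *what becomes verifiable if one may take neighborhoods of neighborhoods?* Three observations show what is at stake.

1. Iterating the range of a set yields everything reachable from it. This suggests that iteration alone might capture cf2.
2. However, cf2 recomputes SCCs after deleting defeated arguments. A single conflict-free set would have to indicate both the defeaters and the argument whose SCC is sought.
3. One may also count neighbors, as in graded acceptability (Grossi and Modgil 2015). This seems unrelated to SCCs, since counting cannot even distinguish a directed six-cycle from two three-cycles.

Nevertheless, counting is what is missing. We introduce classes with a bound $d$ on the nesting depth and a bound $m$ on the counting thresholds. Our main result is that, on finite AFs, cf2 and stage2 (Dvořák and Gaggl 2016) are verifiable if and only if $d=m=\infty$ (Theorem 3). Even this class does not determine the AF. The positive part covers the SCC-recursive version of any rational, conflict-free semantics that always has an extension (Theorem 2). The reason is that neighbor counts reveal which attacks lie on cycles. This also shows that cf2 commutes with quotients by equitable partitions (Theorem 1).

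In the last part we consider *local* criteria, which receive the arguments, the self-attackers, and the neighborhoods of the candidate set only. It turns out that cf2 has a local criterion, whereas preferred, semi-stable, stage, ideal, eager and stage2 semantics have none (Theorem 4).

Several of our tools are known. Lemma 1 is, in essence, the fixed-point characterization of Gaggl and Woltran (2013) for cf2 and of Dvořák and Gaggl (2016) for stage2. Our terms are formulas of graded modal logic with converse, and Lemma 3 is the usual link between counting logics, bisimulation and color refinement (Immerman and Lander 1990; de Rijke 2000). Modal descriptions of admissible, complete, stable and grounded semantics are due to Grossi (2010). To our knowledge, the results on SCC-recursive semantics in Theorems 1–3 are new.

## Preliminaries

An AF is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. We write $A(F)$ for its arguments, $L(F)$ for its self-attacking arguments, and $F|_B$ for the subframework induced by $B$. If $(a,b)\in R$, then $a$ is an *attacker* of $b$ and $b$ is a *target* of $a$. The *range* $S^+$ of a set $S$ consists of $S$ and its targets. The *anti-range* $S^-$ consists of $S$ and its attackers. The set of conflict-free sets is $\mathit{cf}(F)$. By $\Gamma(S)$ we denote the arguments *defended* by $S$, that is, those whose attackers are all attacked by $S$.

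We say that $a$ *reaches* $b$ if there is a directed path, possibly of length zero, from $a$ to $b$. The SCCs are the classes of mutual reachability. An attack is *internal* if its ends lie in the same SCC.

### Semantics

A semantics $\sigma$ maps each AF $F$ to a set $\sigma(F)$ of subsets of $A(F)$. A conflict-free set $E$ is

- admissible (*ad*) if $E\subseteq\Gamma(E)$, complete (*co*) if $E=\Gamma(E)$, and stable (*stb*) if $E^+=A$;
- naive (*na*) if it is a maximal conflict-free set, and stage (*stg*) if its range is maximal among those of conflict-free sets;
- preferred (*pr*) if it is a maximal admissible set, and semi-stable (*ss*) if it is admissible with maximal range among admissible sets;
- grounded (*gr*) if it is the least fixed point of $\Gamma$, and strongly admissible (*sad*) if its members can be listed so that each is defended by its predecessors;
- ideal (*id*), respectively eager (*eg*), if it is the largest admissible set contained in all preferred, respectively all semi-stable, extensions.

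A semantics $\sigma$ is *$\rho$-$\tau$-intermediate* if $\rho(F)\subseteq\sigma(F)\subseteq\tau(F)$ for all $F$. Let $F^l$ result from $F$ by deleting all attacks between distinct members of $L(F)$. Then $\sigma$ is *rational* if $\sigma(F)=\sigma(F^l)$ for all $F$. Naive and stage semantics are rational.

**Definition 1.** A *base semantics* is a semantics $\beta$ with $\emptyset\ne\beta(F)\subseteq\mathit{cf}(F)$ for all $F$. For $E\subseteq A(F)$, let $D_F(E)$ be the set of arguments attacked by a member of $E$ from a different SCC. The *SCC-recursive version* of $\beta$ is defined as follows: $E\in\mathit{scc}(\beta)(F)$ iff

1. $F$ has at most one SCC and $E\in\beta(F)$, or
2. $F$ has several SCCs, and $E\cap C\in\mathit{scc}(\beta)(F|_{C\setminus D_F(E)})$ for each SCC $C$.

In particular, $\mathit{cf2}=\mathit{scc}(\mathit{na})$ and $\mathit{stage2}=\mathit{scc}(\mathit{stg})$.

Note that a base semantics satisfies $\beta(F)=\{\emptyset\}$ whenever $A(F)=L(F)$.

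### Verification Classes

The most informative class of Baumann, Linsbichler and Woltran (2016) maps $F$ to
$$\widetilde F^{+-}=\{(S,S^+,S^-)\mid S\in\mathit{cf}(F)\}.$$
Two AFs $F$ and $G$ with the same arguments agree on this class iff $F^l=G^l$. Indeed, the conflict-free singletons reveal $L(F)$ and all attacks with an end outside $L(F)$, while attacks between distinct self-attackers affect no tuple.

## Complementing Previous Results

We first remove the recursion from Definition 1. For $E\in\mathit{cf}(F)$, put
$$A_0=A(F),\qquad A_{i+1}=A_i\setminus D_{F|_{A_i}}(E).$$
All these sets contain $E$. We denote the limit of this decreasing sequence by $A_E(F)$.

**Lemma 1.** *Let $\beta$ be a base semantics. Then $E\in\mathit{scc}(\beta)(F)$ iff $E$ is conflict-free and $E\cap C\in\beta(F|_C)$ for every SCC $C$ of $F|_{A_E(F)}$.*

*Proof.* We use induction on $|A(F)|$. If $F$ has at most one SCC, nothing is deleted and the claim is immediate.

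Suppose that $F$ has several SCCs. If $E\in\mathit{scc}(\beta)(F)$, then $E$ avoids $D_F(E)$, and by induction it is conflict-free within each SCC. So both sides of the claim imply $E\in\mathit{cf}(F)$, which we now assume.

For $i\ge1$, the SCCs of $F|_{A_i}$ are those of the AFs $F|_{A_i\cap C}$, where $C$ ranges over the SCCs of $F$. Moreover, $E\setminus C$ attacks no member of $A_i\cap C$. Hence $(A_i\cap C)_{i\ge1}$ is the deletion sequence of $E\cap C$ in $F|_{C\setminus D_F(E)}$. The induction hypothesis for these AFs gives the claim. ∎

For cf2, Lemma 1 says that a conflict-free set $E$ is an extension iff the following holds.

> (★) Every argument in $A_E(F)\setminus(E\cup L(F))$ is joined to a member of $E$, in either direction, by an internal attack of $F|_{A_E(F)}$.

We now show that (★) can be tested in a quotient.

**Definition 2.** Let $\pi$ be a partition of $A(F)$ into *cells*, and let $m\in\{1,2,\dots,\infty\}$. The *$m$-profile* of an argument records, for each cell, its number of attackers and its number of targets in that cell, both capped at $m$. The partition is *$m$-equitable* if arguments in the same cell have the same $m$-profile, and *equitable* if it is $\infty$-equitable. A set is *closed* if it is a union of cells, and $[a]$ is the cell of $a$.

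The *quotient* $F/\pi$ is the AF whose arguments are the cells. A cell $P$ attacks a different cell $P'$ iff some member of $P$ attacks some member of $P'$. A cell $P$ attacks itself iff $P\subseteq L(F)$.

We use three immediate properties of an equitable partition.

- A path through distinct cells of $F/\pi$ lifts to $F$, forwards from any member of its first cell and backwards from any member of its last cell.
- If $B$ is closed, then so are $B^+$, the set of arguments reached from $B$, and the set of arguments reaching $B$.
- If $B$ is closed, the cells in $B$ form an equitable partition of $F|_B$. Its quotient is the corresponding subframework of $F/\pi$.

The next proof adapts the standard argument that every edge of a balanced digraph lies on a cycle. It is the step that needs exact counts.

**Lemma 2.** *Let $\pi$ be equitable. If $a$ reaches $b$ in $F$ and $[b]$ reaches $[a]$ in $F/\pi$, then $b$ reaches $a$ in $F$.*

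*Proof.* We may assume $a\ne b$. List the cells along a path from $a$ to $b$, and continue along a path from $[b]$ to $[a]$ through distinct cells. We obtain cells $P_0,\dots,P_r=P_0$, possibly with repetitions, such that the number $e_i$ of attacks from $P_i$ to $P_{i+1}$ is positive for each $i<r$.

Give all attacks weight zero. Then, for each $i<r$, add $1/e_i$ to the weight of every attack from $P_i$ to $P_{i+1}$. By equitability, step $i$ adds $1/|P_i|$ to the outgoing weight of each member of $P_i$, and $1/|P_{i+1}|$ to the incoming weight of each member of $P_{i+1}$. Since $P_r=P_0$, incoming and outgoing weight agree at every argument. Hence the weight entering any set equals the weight leaving it.

No attack leaves the set $B$ of arguments reached from $b$. So no attack of positive weight enters $B$. The chosen path from $a$ to $b$ has positive weights and ends in $B$. Therefore $a\in B$. ∎

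**Theorem 1.** *Let $\pi$ be an equitable partition of a finite AF $F$. Let $E$ be closed and conflict-free, and let $\bar E$ be the set of its cells. Then $A_E(F)$ is the union of the cells in $A_{\bar E}(F/\pi)$, and*
$$E\in\mathit{cf2}(F)\iff\bar E\in\mathit{cf2}(F/\pi).$$

*Proof.* The set $\bar E$ is conflict-free in $F/\pi$. Let $B\supseteq E$ be closed. An attack of $F|_B$ with an end in $E$ joins two different cells. It is internal iff the corresponding attack in the quotient of $F|_B$ is internal. One direction follows by projecting paths, and the other is Lemma 2 applied to $F|_B$.

Furthermore, an attack between two different cells is witnessed at every member of either cell. So $D_{F|_B}(E)$ is the union of those cells that $\bar E$ attacks non-internally in the quotient of $F|_B$. By induction, the two deletion sequences correspond step by step. This proves the first claim.

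Now take $B=A_E(F)$. By the same two facts, an argument $a\in B\setminus E$ is joined to $E$ by an internal attack iff $[a]$ is joined to $\bar E$ by an internal attack. A cell has a member outside $L(F)$ iff it does not attack itself. Thus (★) holds for $E$ iff it holds for $\bar E$. ∎

Color refinement, run on attackers and targets and started from $E$ and its complement, ends in an equitable partition. By Theorem 1, on AFs without self-attacks its outcome determines whether $E$ is a cf2 extension. The following example shows that capped counts do not suffice.

**Example 1.** Let $U_0,\dots,U_5$ be disjoint sets of $m$ arguments each, and write $U\to U'$ for all attacks from $U$ to $U'$. Let $F$ consist of
$$U_0\to U_1\to U_2\to U_0\qquad\text{and}\qquad U_3\to U_4\to U_5\to U_3.$$
The three cells $U_i\cup U_{i+3}$ form an equitable partition whose quotient is a three-cycle. Hence $E=U_0\cup U_3$ is a cf2 extension.

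Adding $U_0\to U_4$ changes neither the $m$-profiles nor the quotient. But now $U_4$ is deleted, and the members of $U_5$ violate (★).

## Iterated Verifiability

We now allow neighborhoods to be nested and counted.

**Definition 3.** *Neighborhood terms* are generated by
$$t::=X\mid\top\mid t\cup t\mid t\cap t\mid t\setminus t\mid t^{+j}\mid t^{-j}\qquad(j\ge1).$$
The value $t_F(S)$ is obtained by reading $X$ as $S$ and $\top$ as $A(F)$, and by putting
$$Y^{+j}=\{a\mid a\text{ has at least }j\text{ attackers in }Y\},\qquad Y^{-j}=\{a\mid a\text{ has at least }j\text{ targets in }Y\}.$$
The *depth* of a term is the nesting depth of these two operations. For $d,m\in\{1,2,\dots,\infty\}$, let $\mathcal T(d,m)$ be the set of terms of depth at most $d$ whose thresholds $j$ are at most $m$. The associated verification class maps $F$ to
$$\widetilde F^{d,m}=\big\{\big(S,(t_F(S))_{t\in\mathcal T(d,m)}\big)\ \big|\ S\in\mathit{cf}(F)\big\}.$$

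**Definition 4.** A semantics $\sigma$ is *$(d,m)$-verifiable* if there is a function $\gamma$ with $\gamma(\widetilde F^{d,m},A(F))=\sigma(F)$ for all $F$.

Equivalently, any two AFs with the same arguments that agree on this class have the same extensions.

Since $Y^+=Y\cup Y^{+1}$ and $Y^-=Y\cup Y^{-1}$, every nesting of range, anti-range and Boolean operations belongs to $\mathcal T(\infty,1)$. The class for $(1,1)$ carries the same information as $\widetilde F^{+-}$, given $A(F)$. Indeed, its terms take neighborhoods only of $\emptyset$, $S$, $A\setminus S$ and $A$. Each of these sets contains all self-attackers or none, so the values depend only on $F^l$. The hierarchy thus begins where the original one ends.

Let $F$ and $G$ have the same arguments. A *common $m$-equitable partition* is one that is $m$-equitable in both AFs and gives each argument the same $m$-profile in both.

**Lemma 3.** *Let $F$ and $G$ have the same $n\ge1$ arguments, and let $S\subseteq A(F)$.*

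1. *If $S$ is closed in a common $m$-equitable partition, then $t_F(S)=t_G(S)$ for all $t\in\mathcal T(\infty,m)$.*
2. *If $t_F(S)=t_G(S)$ for all $t\in\mathcal T(n,n)$, then $S$ is closed in a common equitable partition.*

*Proof.* (1) By induction on $t$, the two values are equal and closed. For the induction step, note that the $m$-profile of an argument determines whether it has at least $j\le m$ attackers, or targets, in a given closed set.

(2) For $0\le i\le n$, let $\pi_i$ group the arguments by their membership in the values of those terms in $\mathcal T(n,n)$ that have depth at most $i$. This partition is the same for $F$ and $G$. Each of its cells is the value of such a term, being a finite intersection of values and complements of values.

As $\pi_{i+1}$ refines $\pi_i$ and there are at most $n$ cells, we have $\pi_i=\pi_{i+1}$ for some $i<n$. Let $t$ define a cell $P$ of $\pi_i$ and have depth at most $i$. The values of $t^{+j}$ and $t^{-j}$ for $j\le n$ determine how many attackers and targets each argument has in $P$. These values are closed and agree in $F$ and $G$. Hence $\pi_i$ is as required. ∎

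The top class still holds less information than the AF.

**Example 2.** Let $a$ attack, and be attacked by, six self-attacking arguments. Arrange these six in two directed three-cycles to obtain $F$, and in one directed six-cycle to obtain $G$. The conflict-free sets are $\emptyset$ and $\{a\}$. The set $\{a\}$ and its complement form a common equitable partition. So $\widetilde F^{\infty,\infty}=\widetilde G^{\infty,\infty}$, although the AFs are not isomorphic.

For cf2, verifiability follows directly from Theorem 1 and Lemma 3. Other base semantics may depend on the individual SCCs, which a quotient does not reveal. We recover each relevant SCC from the tuple of a separate, suitably chosen conflict-free set.

**Theorem 2.** *For every rational base semantics $\beta$, the semantics $\mathit{scc}(\beta)$ is $(\infty,\infty)$-verifiable. On AFs with $n\ge1$ arguments, the terms in $\mathcal T(n,n)$ suffice.*

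*Proof.* Let $F$ and $G$ have the same $n$ arguments, and let $\widetilde F^{n,n}=\widetilde G^{n,n}$. Then $\mathit{cf}(F)=\mathit{cf}(G)$ and $F^l=G^l$. Fix a conflict-free set $E$. By Lemma 3 it is closed in a common equitable partition, and the two quotients coincide. By Theorem 1, $A_E(F)=A_E(G)$. Call this set $A_E$.

*Claim.* If an SCC $C$ of $F|_{A_E}$ contains an argument $a\notin L(F)$, then $G|_C$ is strongly connected.

Let $(A_i)$ be the deletion sequence of $E$ in $F$, and let $C_i$ be the SCC of $a$ in $F|_{A_i}$. The sets $C_i$ decrease to $C$. Put
$$K_i=\{e\in E\setminus C_i\mid e\text{ attacks a member of }C_i\},\qquad S=\{a\}\cup\bigcup_i K_i .$$
By definition, $C_i\cap A_{i+1}=C_i\setminus K_i^+$. In particular, $E\setminus C_i$ attacks no member of $C_{i+1}$, and so $K_{i+1}\subseteq C_i$.

The set $S$ is conflict-free. To see this, let $e\in K_i$. Then $e$ does not attack $a$, because $a\in A_{i+1}$. Nor does $a$ attack $e$, because $e$ would then lie in $C_i$. Lemma 3 therefore gives a common equitable partition in which $S$ is closed. We work with this partition for the rest of the claim.

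Put $B_0=A(F)$ and $B_{i+1}=C_i\setminus K_i^+$. Since $C_i\subseteq B_i\subseteq A_i$, the set $C_i$ is also the SCC of $a$ in $F|_{B_i}$. We show by induction that $B_i$ and $C_i$ are closed.

Suppose that $B_i$ is closed, as $B_0$ is. For $j<i$ the set $K_j$ misses $B_i$, and for $j>i$ it lies in $C_i$. Each member of $K_i$ attacks $C_i$. Thus every member of $S\cap B_i$ reaches $a$ in $F|_{B_i}$. This applies to all members of $[a]$, as $[a]\subseteq S\cap B_i$. By Lemma 2, applied to $F|_{B_i}$, the argument $a$ reaches them in turn. So $[a]\subseteq C_i$.

Consequently, $C_i$ consists of the arguments that both reach $[a]$ and are reached from $[a]$ in $F|_{B_i}$. It is therefore closed. Since $K_i\subseteq S\setminus C_i\subseteq E\setminus C_i$, we have
$$B_{i+1}=C_i\setminus(S\setminus C_i)^+,$$
which is closed as well. This completes the induction.

Hence $C$ is closed. As $S\cap C=\{a\}$, the set $\{a\}$ is a cell. The quotient of $F|_C$ is strongly connected and equals the quotient of $G|_C$. Lifting its paths to $G$ shows that, within $G|_C$, every argument reaches $a$ and is reached from $a$. This proves the claim.

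The claim also holds with $F$ and $G$ exchanged. So $F|_{A_E}$ and $G|_{A_E}$ have the same SCCs, apart from those consisting of self-attackers only. On the latter, the condition of Lemma 1 always holds. On each remaining SCC $C$ we have $(F|_C)^l=(G|_C)^l$, and rationality gives $\beta(F|_C)=\beta(G|_C)$. By Lemma 1, $E$ is an extension of $F$ iff it is one of $G$. ∎

## Intermediate Base Semantics

We now show that neither parameter can be bounded. The examples work simultaneously for all base semantics between stage and naive semantics. For the depth, we use the following way of modifying an AF.

**Lemma 4.** *Let $(u,w)$ and $(u',w')$ be attacks of $F$ such that $(u,w')$ and $(u',w)$ are not. Let $G$ arise by replacing the former two with the latter two, which we call switching them. Suppose that, in $F$ and at $S$, no term of depth less than $d$ separates $u$ from $u'$ or $w$ from $w'$. Then $t_F(S)=t_G(S)$ for all $t\in\mathcal T(d,\infty)$.*

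*Proof.* We use induction on $t$. Let $Y$ be the common value of a subterm of depth less than $d$. It contains both or neither of $u,u'$, and both or neither of $w,w'$. So the switch changes no argument's number of attackers or targets in $Y$. ∎

To check the hypothesis, note that whether $a$ belongs to the value of a term of depth $i$ depends only on the subframework within undirected distance $i$ of $a$, with the members of $S$ marked.

**Proposition 1.** *If $\beta$ is stg-na-intermediate and $d$ is finite, then $\mathit{scc}(\beta)$ is not $(d,\infty)$-verifiable.*

*Proof.* Let $F$ consist of the cycle and the path
$$b\to c\to p_1\to\dots\to p_{2d}\to b,\qquad q_1\to\dots\to q_{2d},$$
where in addition all $p_i$ and $q_i$ attack themselves. Obtain $G$ by switching $(p_d,p_{d+1})$ and $(q_d,q_{d+1})$.

In both AFs the conflict-free sets are $\emptyset$, $\{b\}$ and $\{c\}$. Within distance $d-1$, each of the four arguments involved in the switch sees an unmarked path of self-attackers centered at itself. Lemma 4 gives $\widetilde F^{d,\infty}=\widetilde G^{d,\infty}$.

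The set $\{c\}$ is a stage extension of the cycle, so $\{c\}\in\mathit{scc}(\beta)(F)$. In $G$, the set $\{b\}$ is an SCC that $c$ does not attack, and $\emptyset$ is not naive in it. So $\{c\}\notin\mathit{scc}(\beta)(G)$. ∎

The bound on the thresholds is harder to rule out. Example 1 hides a difference from one conflict-free set, whereas we must hide it from all of them.

**Proposition 2.** *If $\beta$ is stg-na-intermediate and $m$ is finite, then $\mathit{scc}(\beta)$ is not $(\infty,m)$-verifiable.*

*Proof.* We construct two AFs that differ in whether an argument $c$ reaches an argument $b$ once the targets of a set $K$ have been deleted.

*Construction.* Let $K$ be a set of $m$ arguments, and let $N=K\cup\{b,c\}$. For each $v\in N$ take two new sets $I_v$ and $O_v$ of $m+1$ arguments each, and put $V_v=I_v\cup\{v\}\cup O_v$. The union of the sets $V_v$ is the *core*. We arrange it in chains of *segments*, namely $m$ *upper* chains and one *lower* chain:
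$$I_k<\{k\}<O_k\quad(k\in K),\qquad\qquad I_b<\{b\}<O_b<I_c<\{c\}<O_c .$$
Write $u\preceq w$ if $u$ and $w$ lie in the same chain and the segment of $u$ does not come after that of $w$.

A *label* is a pair $(J,w)$, with $J\subseteq N$ and $w$ in the core, such that

- (L1) if $w$ is upper, then $J\subseteq K$;
- (L2) if $w\in V_b$ and $c\in J$, then $J\cap K\ne\emptyset$.

For a label, define
$$\mathrm{At}(J,w)=J\ \cup\ \bigcup_{k\in K}I_k\ \cup\ \Big\{u\notin N\ \Big|\ u\preceq w'\text{ for some }w'\in\{w\}\cup\bigcup_{v\in J}O_v\Big\}.$$
This set is a union of segments. It contains $V_v$ for each $v\in J$, and it meets the lower chain iff $w$ is lower.

The AF $G$ consists of the core and of $m$ new arguments for each label, called *relays*. A relay with label $(J,w)$ is upper or lower according as $w$ is. The attacks are the following:

- $u$ attacks $w$ whenever $u\preceq w$ and $u\ne w$;
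- each relay with label $(J,w)$ attacks $w$ and is attacked by all of $\mathrm{At}(J,w)$;
- each argument outside $N$ attacks itself.

Fix $z\in I_c$ and a relay $q$ with label $(\{b\},b)$. Obtain $F$ from $G$ by adding the single attack $(z,q)$. In both AFs, the conflict-free sets are the subsets of $N$ that do not contain both $b$ and $c$.

*The extensions differ.* Let $E=K\cup\{c\}$. Each upper relay has an attacker and a target in the upper core, and likewise for lower relays. The labels $(K,w)$ with $w$ upper make the upper arguments strongly connected. The labels $(N,w)$ with $w$ lower do the same for the lower arguments. No lower argument attacks an upper one. So both AFs have exactly these two SCCs, and the first deletion step removes precisely the lower relays with $J\cap K\neq\emptyset$.

In $F$, the remaining lower arguments are still strongly connected. Each member of $V_b$ reaches each lower core argument $w$ through a relay labeled $(\{b\},w)$. Each member of $V_c$ reaches $z$ through a relay labeled $(\{c\},z)$, and $z$ reaches $b$ through $q$. Hence nothing more is deleted.

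In the upper SCC, $K$ contains every conflict-free set and is therefore stage. In the remaining lower SCC, the nonempty conflict-free sets are $\{b\}$ and $\{c\}$. The relays labeled $(\{c\},c)$ are attacked by $c$ but not by $b$, so $\{c\}$ is stage. By Lemma 1, $E\in\mathit{scc}(\beta)(F)$.

In $G$, a member of $V_c$ attacks a relay labeled $(J,w)$ only if $w\in V_c$ or $c\in J$. If $c\in J$ and $w\notin V_c$, then (L1) and (L2) imply that this relay is deleted in the first step. Afterwards, $c$ therefore reaches no core argument outside $V_c$. The argument $b$ is never deleted, since $E$ does not attack it. Its final SCC thus misses $E$, and $\emptyset$ is not naive there. Hence $E\notin\mathit{scc}(\beta)(G)$.

*The tuples agree.* Fix a conflict-free set $S$. By Lemma 3, it suffices to find a common $m$-equitable partition in which $S$ is closed.

Each chain contains at most one member of $S$. If it contains $v\in S$, cut it into three *parts*: the arguments before $v$, the set $\{v\}$, and the arguments after $v$. Otherwise the whole chain is one part. The core cells are defined as follows.

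- If $|S|\le m$, they are the parts.
- If $|S|=m+1$, every chain is cut. We then take three cells: the union $P_-$ of all first parts, the set $S$, and the union $P_+$ of all last parts.

Two relays share a cell iff they have the same $m$-profile in $G$ with respect to the core cells. In this case we call their labels *similar*.

For $v\in N\setminus S$, the set $V_v$ lies in a single part. So $\mathrm{At}(J,w)$ meets a core cell outside $S$ either not at all or in more than $m$ arguments. Similarity thus depends only on the cell of $w$, on which core cells outside $S$ are met by $\mathrm{At}(J,w)$, and on the capped numbers of members of $J$ in the cells inside $S$.

We show that the partition is $m$-equitable in $G$. For relays this holds by definition, as the only attacks among relays are the self-attacks.

Next consider attacks within the core. Every part outside $S$ begins and ends with a segment of size $m+1$, so each of its members has at least $m$ attackers and $m$ targets in that part. A core argument attacks all later parts of its chain and is attacked by all earlier ones. There are no other attacks between parts. Hence these capped counts are constant on each core cell.

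It remains to count, for core arguments, the attacks from and to relays. Each label has $m$ relays, so it is enough to prove the following for every label $(J,w)$.

- (a) For every $w'$ in the cell of $w$, some label $(J',w')$ is similar to $(J,w)$.
- (b) If $\mathrm{At}(J,w)$ meets the cell of a core argument $u$, then $u\in\mathrm{At}(J',w')$ for some label $(J',w')$ similar to $(J,w)$.

In the proofs of (b), let $v$ be the member of $N$ with $u\in V_v$.

*Case 1: some $k\in K$ is not in $S$.* The chain of $k$ is a cell, and it is met by every set $\mathrm{At}(J,w)$. Adding $k$ to $J$ therefore gives a similar label. We may thus assume $k\in J$, so that (L2) imposes no restriction.

For (a), take $J'=J$. This works because the cells met by $\{y\notin N\mid y\preceq w\}$ depend only on the part of $w$.

For (b), first let $v\notin S$, and take $(J\cup\{v\},w)$. If $v$ is lower, then so is $w$, and hence this is a label. The additional attackers lie in the cell of $u$. (If $v=c$ and $b\in S$, note that $I_b$ is already contained in $\mathrm{At}(J,w)$.) So the labels are similar.

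Now let $v\in S$. If the cell of $u$ is a single segment, then already $u\in\mathrm{At}(J,w)$. The same holds if $u\in O_b$, since its cell is $O_b\cup V_c$ and $\mathrm{At}(J,w)$ contains $O_b$ whenever it meets $V_c$. The only remaining possibility is $u\in I_c$, with cell $V_b\cup I_c$. Then $w$ is lower. If $w\in V_c$, we have $u\in\mathrm{At}(J,w)$. If $w\in V_b$, apply (a) with $w'=u$.

*Case 2: $S=K$.* The upper core cells are single segments, and the lower chain is one cell. The similarity class of $(J,w)$ is determined by $J\cap K$ and the cell of $w$.

For (a), take $J'=J\cap K$. For (b), an upper $u$ already belongs to $\mathrm{At}(J,w)$. If $u$ is lower, then so is $w$, and we take $(J\cup\{b,c\},c)$.

*Case 3: $S=K\cup\{b\}$ or $S=K\cup\{c\}$.* Put $j=\min(m,|J\cap S|)$. The set $\mathrm{At}(J,w)$ always meets $P_-$. We claim that
$$\mathrm{At}(J,w)\text{ meets }P_+\iff j\ge1\text{ or }w\in P_+. \tag{1}$$
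The direction from right to left follows from the definition of $\mathrm{At}$. Conversely, let $j=0$ and $w\notin P_+$. If $c\in S$, then $J\subseteq\{b\}$ and $V_b\subseteq P_-$. If $b\in S$, then (L1) and (L2) force $J=\emptyset$. In both cases $P_+$ is not met.

By (1), the similarity class of $(J,w)$ is determined by $j$ and the cell of $w$. For (a), let $J'$ consist of $j$ members of $K$.

For (b), first let $v\in S$. The set $V_v$ meets all three core cells, so we can choose $w'\in V_v$ in the cell of $w$. If $j\ge1$, let $J'$ consist of $v$ and $j-1$ members of $K\setminus\{v\}$. Then $(J',w')$ is a similar label, and $u\in V_v\subseteq\mathrm{At}(J',w')$. If $j=0$, take $J'=\emptyset$. By (1), either $u\in I_v$ or $u,w'\in O_v$. In both cases $u\in\mathrm{At}(\emptyset,w')$.

Now let $v\notin S$, so that $v\in\{b,c\}$. Let $J'$ consist of $v$ and $j$ members of $K$, and choose a lower $w'$ in the cell of $w$. Condition (L2) can fail only if $v=c$ and $j=0$. In that situation $u\in P_+$, hence $w\in P_+$ by (1), and we choose $w'=c$.

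Thus the partition is $m$-equitable in $G$. Finally, $z$ and $O_b$ lie in the same part for every $S$, and all of $O_b$ attacks $q$. So $q$ already has at least $m$ attackers in the cell of $z$. By (b), $z$ already has at least $m$ targets in the cell of $q$. Adding $(z,q)$ therefore changes no $m$-profile, and the partition is common to $F$ and $G$. ∎

**Theorem 3.** *Let $\beta$ be rational and stg-na-intermediate. On finite AFs, $\mathit{scc}(\beta)$ is $(d,m)$-verifiable iff $d=m=\infty$. In particular, this holds for cf2 and stage2.*

*Proof.* Every finite AF has a stage extension, so $\beta$ is a base semantics. Apply Theorem 2 and Propositions 1 and 2. ∎

## Local Verifiability

The proof of Theorem 2 consults the tuples of many conflict-free sets. We now ask when the tuple of the candidate set is enough.

**Definition 5.** A semantics $\sigma$ with conflict-free extensions is *locally $(d,m)$-verifiable* if, for $E\in\mathit{cf}(F)$, whether $E\in\sigma(F)$ is determined by $A(F)$, $L(F)$ and $(t_F(E))_{t\in\mathcal T(d,m)}$.

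Local verifiability implies verifiability, because $L(F)$ can be read from the conflict-free singletons.

**Theorem 4.** *On finite AFs, the following semantics are locally $(d,m)$-verifiable precisely under the stated conditions.*

| Semantics | Condition |
|---|---|
| *ad*, *stb*, *na* | always |
| *co* | $d\ge2$ |
| *gr*, *sad* | $d=\infty$ |
| *cf2* | $d=m=\infty$ |
| *pr*, *ss*, *stg*, *id*, *eg*, *stage2* | never |

*Proof.* We begin with the positive statements. A conflict-free set $E$ is admissible iff $E^-\subseteq E^+$, stable iff $E^+=A$, and naive iff $E^+\cup E^-\cup L(F)=A$. The identity $\Gamma(Y)=A\setminus(A\setminus Y^{+1})^{+1}$ gives a term in $\mathcal T(2,1)$, which settles complete semantics. The set $E$ is grounded iff it is the limit of iterating $\Gamma$ from $\emptyset$. It is strongly admissible iff it is the limit of iterating $Y\mapsto E\cap\Gamma(Y)$ from $\emptyset$. All these iterates are values of terms in $\mathcal T(\infty,1)$.

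For cf2, the positive statement follows from Lemma 3 and Theorem 1, and the negative one from Theorem 3. We turn to the remaining negative statements.

For complete semantics, let $e$ attack $x_1$ and $x_2$, which both attack $y$. Let $u_1$ and $u_2$ attack each other and $y'$. The set $\{e\}$ defends $y$ and is not complete. It becomes complete after switching $(x_2,y)$ and $(u_2,y')$. Lemma 4 applies with $d=1$.

For grounded semantics and strong admissibility, let $d$ be finite. In the path $a_0\to\dots\to a_{2d+2}$, the set $E$ of arguments with even index is grounded and strongly admissible. Switch $(a_d,a_{d+1})$ and $(a_{d+2},a_{d+3})$. By Lemma 4, no term of depth at most $d$ changes its value at $E$. But $E$ now contains a member of an isolated two-cycle, so it has neither property.

For the last row, let $F$ consist of the directed cycles $a_0a_1a_2$ and $a_3a_4a_5$, and let $G$ be the directed cycle $a_0a_1\dots a_5$. The three cells $\{a_i,a_{i+3}\}$ form a common equitable partition. The empty set is preferred and semi-stable in $F$ only. The set $\{a_0,a_3\}$ is stage and stage2 in $F$ only.

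Finally, add three arguments $x,y,z$ to both AFs as singleton cells. Let every $a_i$ attack $z$, let $z$ attack $y$, and let $x$ and $y$ attack each other. In the first AF the admissible sets are $\emptyset$ and $\{x\}$, so $\{x\}$ is ideal and eager. In the second, $\{a_0,a_2,a_4,y\}$ is stable, so $\{x\}$ is neither. In each of these cases the tuples agree by Lemma 3. ∎

## Conclusions

We have extended the verification classes by iterating and counting neighborhoods. On finite AFs, cf2 and stage2 require both without bound, yet neither requires the entire framework. Local criteria separate the two semantics and reverse part of the original picture. Preferred semantics is verifiable by one of the weakest original classes but has no local criterion, while cf2 is verifiable by none of the original classes but has one.

Our lower bounds concern the terms of Definition 3, which, like the original neighborhood functions, have no symbol for the set of self-attackers. The partitions in Proposition 2 mix self-attackers with other arguments, and we leave open whether that proposition survives the addition of such a symbol. For local verification of cf2, Example 1 shows that unbounded counting is needed even in the absence of self-attacks.
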